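\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\bool}{\mathbb{B}}
\newcommand{\dep}{\mathit{dep}}
\newcommand{\var}{\mathit{var}}
\newcommand{\univ}{\mathcal{X}}
\newcommand{\IE}{\mathsf{IE}}
\newcommand{\ExpRes}{\forall\text{Exp+Res}}
\newcommand{\guard}[1]{\langle #1 \rangle}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\smallparagraph}[1]{\smallskip\noindent\textbf{#1}\ }

\title{Fork Resolution Simulates Independent Extension for Predicate Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Fork Resolution for Predicate Synthesis}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Fork Resolution is the proof system behind clausal abstraction for dependency quantified Boolean formulas (DQBF).
Its only way to introduce a variable is to split a clause in two.
Independent extension, the basis of the strongest known DQBF calculi, can instead define arbitrary gates and their cofactors.
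In this paper, we show that splitting is enough.
Consider the Tseitin encoding of a synthesis query for a predicate, or for a function with logarithmically many output bits, that has at least three input bits and is applied at least twice.
On these formulas, Fork Resolution with unrestricted splits and pivots is polynomially equivalent to resolution with universal reduction and independent extension over the given universal variables.
After a polynomial-time re-encoding, the simulation holds for every DQBF and needs only existential pivots and splits of information forks.
We also give synthesis formulas with polynomial Fork Resolution refutations that need exponential refutations if only information forks are split, and doubly exponential refutations in $\ExpRes$ and IR-calc.
\end{abstract}

\section{Introduction}

A synthesis query asks for a function $f\colon\bool^m\to\bool^n$ that satisfies a constraint $\varphi(x_1,f(x_1),\dots,x_k,f(x_k))$ for all arguments $x_1,\dots,x_k$.
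When we look for an invariant or a winning region, $f$ is a predicate, that is, $n=1$.
Such queries have compact encodings as dependency quantified Boolean formulas (DQBF), but solvers that expand or instantiate universal variables~\cite{hqs,idq} may have to treat the $2^m$ values of $f$ one by one.

Tentrup and Rabe~\cite{TR19} proposed clausal abstraction as a way around expansion.
Their algorithm rests on Fork Resolution~\cite{Rabe17}, which adds one rule to resolution and universal reduction:
a clause $C_1\lor C_2$ may be split into $C_1\lor y$ and $C_2\lor\ol y$, where the new variable $y$ sees only the universals that both parts see.
Their experiments suggest that this rule suits synthesis, and lead to the question of which arguments about an unknown function it can carry out efficiently.

The natural benchmark is the \emph{independent extension} rule of Chew and Peitl~\cite{CP25}, which defines new gates and fixes universals inside them.
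It yields the most powerful of the known DQBF calculi~\cite{CP26}, and it simulates instantiation, the certification format DQRAT, and Fork Resolution.
A simulation in the other direction meets two obstacles.
First, splitting does not define anything.
The new variable occurs once in each polarity, and its value is open whenever both parts of the clause are true.
Second, splitting cannot fix the value of a universal, so it offers no direct way to refer to a cofactor of $f$.

In this paper, we overcome both obstacles with the constraint $x_1=x_j\to f(x_1)=f(x_j)$, which the encoding of a synthesis query contains anyway.
For $m\ge3$ and $k\ge 2$, we translate every refutation by independent extension that adds no new universals into a Fork Resolution refutation of \emph{the same formula}.
The overhead is $2^{O(n)}$ times a polynomial (Theorem~\ref{thm:main}).
For predicates, the two systems are therefore polynomially equivalent.
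This uses the rules as they are displayed in~\cite{TR19}, where any clause may be split and any variable may be a pivot.
If the formula may be re-encoded in polynomial time, the simulation extends to all DQBF and uses only existential pivots and splits into parts with incomparable dependencies (Theorem~\ref{thm:general}).

The gain over expansion can be doubly exponential.
We give synthesis formulas with polynomial Fork Resolution refutations whose refutations in $\ExpRes$ and IR-calc have size $2^{\Omega(2^m/m^2)}$.
The same formulas need $\Omega(2^m/m)$ steps if splits are confined to information forks, as in the algorithm of~\cite{TR19} (Theorem~\ref{thm:separation}).
Finally, the factor $2^{O(n)}$ cannot be made polynomial unless Extended Resolution has feasible interpolation (Proposition~\ref{prop:interpolation}).

\section{Preliminaries}\label{sec:prelim}

A DQBF consists of a set $\univ$ of \emph{universals}, a set of \emph{existentials} $y$ with dependency sets $\dep(y)\subseteq\univ$, and a \emph{matrix} in CNF.
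It is true if the matrix becomes valid when each $y$ is replaced by a suitable function of $\dep(y)$.
We put $\dep(u)=\{u\}$ for a universal $u$.
For a literal or formula $\psi$, the set $\dep(\psi)$ is the union of the dependency sets of its variables.
We identify $\bot,\top$ with $0,1$ and assignments with cubes, and we write $(u=c)$ for the literal stating that $u$ has the value $c$.
A DQBF is \emph{multi-linear}~\cite{TR19} if any two of its dependency sets are nested or disjoint.

\smallparagraph{Proof Systems.}
\emph{Resolution} derives $C\lor D$ from $C\lor v$ and $D\lor\ol v$, for any variable $v$.
\emph{Reduction} derives $C$ from $C\lor l$ if $l$ is a universal literal with $\var(l)\notin\dep(C)$.
Each of the following systems adds one rule to these two.
\begin{itemize}
\item \emph{Fork Resolution} derives $C_1\lor y$ and $C_2\lor\ol y$ from $C_1\lor C_2$, where $y$ is fresh and $\dep(y)=\dep(C_1)\cap\dep(C_2)$.
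We call this step a \emph{split}.
It is \emph{proper} if $\dep(C_1)$ and $\dep(C_2)$ are incomparable.
This is what we mean by splitting an information fork.
\item \emph{Strong Fork Resolution}~\cite{TR19} may in addition put a clause $C_X$ of universal literals into both conclusions and remove $\dep(C_X)$ from $\dep(y)$.
\item $\IE$ has the rule of \emph{independent extension}~\cite{CP25}.
For literals $a,b$ and a partial assignment $\alpha$ of universals, it introduces the clauses of $\alpha\to(y\leftrightarrow a\lor b)$, where $y$ is fresh and $\dep(y)=(\dep(a)\cup\dep(b))\setminus\dep(\alpha)$.
\end{itemize}
Thus $\IE$ is the system IndExtQURes of~\cite{CP25} without the rule that adds unconstrained variables to the prefix.
Unconstrained existentials can be replaced by $\bot$.
We return to additional universals in Section~\ref{sec:general}.
A system \emph{p-simulates} another if refutations can be translated in time polynomial in the size of the formula and the refutation.

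\smallparagraph{Synthesis Formulas.}
We use the customary encoding of function applications~\cite{Rabe17,TR19}.

\begin{definition}\label{def:synthesis}
A \emph{synthesis formula} with $m\ge3$ inputs, $n$ outputs, and $k\ge2$ applications is a DQBF of the following form.
\begin{enumerate}
\item The universals form $k$ disjoint blocks $X_j=\{x_{j,1},\dots,x_{j,m}\}$, which we also write as tuples $x_j$.
\item The existentials are \emph{outputs} $y_{j,1},\dots,y_{j,n}$ with dependency set $X_j$, and \emph{gates} with dependency set $\univ$.
The gates form a circuit of fan-in at most two over the universals and outputs.
The matrix contains the clauses of the equivalence that defines each gate.
\item For each $j\ge2$, a gate $\mathit{eq}_j$ is computed by a tree of conjunctions over $m$ gates $x_{1,i}\leftrightarrow x_{j,i}$.
The matrix contains the \emph{congruence clauses} $\mathit{eq}_j\to(y_{1,r}\leftrightarrow y_{j,r})$ for all $r$.
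\end{enumerate}
All other gates and clauses are arbitrary.
\end{definition}

\smallparagraph{Relaxed Derivations.}
For convenience, we admit $\top$ and $\bot$ as literals, with $\bot$ dropped from clauses.
A clause is \emph{trivial} if it contains $\top$ or a complementary pair.
A \emph{relaxed} derivation may use trivial clauses as axioms, may weaken clauses, and may give the variable of a split a larger dependency set than the rule prescribes.
Appendix~\ref{app:routine} shows that this changes nothing.

\begin{lemma}\label{lem:clean}
A relaxed Fork Resolution refutation can be turned in polynomial time into a Fork Resolution refutation without trivial clauses.
\end{lemma}

From now on, the derivations we construct are relaxed.
A formula is \emph{derived} if the clauses of its CNF are.
The propositional inferences that we leave implicit are chains of unit propagations and case distinctions on a constant number of variables.
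When a lemma says that we \emph{obtain} something, the current derivation is extended by a number of steps polynomial in $|\univ|$.

We describe splits in terms of cubes.
If $\neg(P\land N)$ is derived for cubes $P$ and $N$, then \emph{separating $P$ from $N$} yields a variable $z$ with
\[
P\to z,\qquad N\to\ol z,\qquad \dep(z)=\dep(P)\cap\dep(N).
\]
A literal $z$ \emph{names} a formula $\psi$ if $z\leftrightarrow\psi$ is derived and $\dep(z)\subseteq\dep(\psi)$.
A \emph{test} on $U\subseteq\univ$ is a cube $\bigwedge_{u\in U}e_u$, where each $e_u$ is a literal of $u$ or names $u\leftrightarrow w$ for some universal $w\notin U$.

\begin{lemma}[Elimination]\label{lem:elim}
Let $T$ be a test on $U$ and $C$ a clause with $\dep(C)\cap U=\emptyset$.
From $T\to C$ we obtain $C$.
\end{lemma}
\begin{proof}
We remove the literals $\ol{e_u}$ one at a time.
If the current clause is $R\lor\ol{e_u}$, then $u\notin\dep(R)$.
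A literal of $u$ can be reduced.
If $e_u$ names $u\leftrightarrow w$, we derive $R\lor w\lor u$ and $R\lor\ol w\lor\ol u$, reduce $u$ in both, and resolve on $w$.
\qed
\end{proof}

\section{Simulating Independent Extension}\label{sec:simulation}

This section proves the main result.

\begin{theorem}\label{thm:main}
Let $\Phi$ be a synthesis formula with $n$ outputs.
Every $\IE$ refutation $\pi$ of $\Phi$, also a relaxed one, can be translated into a Fork Resolution refutation of $\Phi$ in time $2^{O(n)}\cdot(|\Phi|+|\pi|)^{O(1)}$.
\end{theorem}

The starting point is that a universal can make one clause do the work of two.

\begin{example}\label{ex:merge}
Let $a$ and $b$ be independent of the universal $s$, and suppose that we have variables $A\leftrightarrow a\lor s$ and $B\leftrightarrow b\lor\ol s$.
We split the clause $\ol A\lor\ol B\lor a\lor b$ into $(\ol A\lor\ol B\lor z)$ and $(\ol z\lor a\lor b)$.
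The first conclusion says $a\to z$ when $s$ is false and $b\to z$ when $s$ is true.
As $z$ does not depend on $s$, both implications hold outright.
The split has \emph{defined} $z$ to be $a\lor b$.
\end{example}

To use $z$ in the next definition, we need $z\lor s$ as well.
Section~\ref{sec:guards} shows that three universals suffice to reproduce these helper variables indefinitely.
Section~\ref{sec:cofactors} shows that the cofactors with respect to single universals also reproduce themselves.
Section~\ref{sec:outputs} starts both processes for the outputs, and Section~\ref{sec:correctness} translates the refutation.

\subsection{Switches and Guards}\label{sec:guards}

We call the universals in $S=\{x_{1,1},x_{1,2},x_{1,3}\}$ \emph{switches}.

\begin{definition}
A literal $a$ is \emph{guarded} if $\dep(a)\cap S=\emptyset$ and, for each $l\in\{a,\ol a\}$ and each switch literal $t$, we have a literal $\guard{l\lor t}$ such that $\guard{l\lor t}\leftrightarrow l\lor t$ is derived and $\dep(\guard{l\lor t})\cap S\subseteq\{\var(t)\}$.
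\end{definition}

Constants are guarded by $\top$ and $t$.
We first record Example~\ref{ex:merge} in the form in which we use it.

\begin{lemma}[Merging]\label{lem:merge}
Let $a,b$ be literals and $s\notin\dep(a)\cup\dep(b)$ a universal.
Let $A,B$ be cubes of at most two literals such that $A\leftrightarrow a\lor s$ and $B\leftrightarrow b\lor\ol s$ are derived.
Then we obtain a name $z$ for $a\lor b$ with $\dep(z)=\dep(a)\cup\dep(b)$.
\end{lemma}
\begin{proof}
Separate $A\land B$ from $\ol a\land\ol b$, and give $z$ the stated dependency set.
Then $z\to a\lor b$.
Each of $a\land\ol s$ and $b\land s$ implies $A\land B$ and hence $z$.
Reducing $s$ gives $a\to z$ and $b\to z$.
\qed
\end{proof}

The first guards come from the gates $\mathit{eq}_j$.

\begin{lemma}\label{lem:seed}
We obtain names for all clauses over $S$, and guards for all universals outside $S$.
\end{lemma}
\begin{proof}
Let $j\ge2$, and let $\kappa$ be a cube of at most three literals over $X_1\cup X_j$ whose variables have distinct second indices.
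There is an assignment $\alpha$ of the remaining variables of $X_1\cup X_j$ under which $x_1=x_j$ is equivalent to $\kappa$:
the partner of each variable of $\kappa$ gets the value that $\kappa$ demands, and all other variables get $0$.
We derive $\alpha\to(\mathit{eq}_j\leftrightarrow\kappa)$ and separate $\kappa$ from $\alpha\land\ol{\mathit{eq}_j}$.
The new variable satisfies $\kappa\to z$, $\alpha\land z\to\kappa$, and $\dep(z)=\dep(\kappa)$.
After reducing the literals of $\alpha$, we see that $z$ names $\kappa$ and $\ol z$ names the clause $\neg\kappa$.

This covers the nontrivial clauses over $S$.
It also covers $l\lor t$ for a literal $l$ of $x_{j',i}\notin S$ and a switch literal $t$, unless $\var(t)=x_{1,i}$.
In that case we take another switch $s$ and merge $l$ and $t$, using the names of $l\lor s$ and $t\lor\ol s$.
\qed
\end{proof}

\begin{lemma}[Extension]\label{lem:extension}
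If $a$ and $b$ are guarded, we obtain a guarded name $o$ for $a\lor b$ with $\dep(o)=\dep(a)\cup\dep(b)$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:merge} with any switch gives $o$.
Let $t$ be a switch literal, and let $s,s'$ be the two switches other than $\var(t)$.
Let $p$ name $t\lor\ol s$ and let $p'$ name $t\lor\ol s\lor\ol{s'}$.
We merge three more times:
\[
\begin{array}{c|c|c|c|c}
\text{\ literals\ }&\text{\ switch\ }&A&B&\text{result}\\\hline
\rule{0pt}{11pt}\ol o,\ t & s & \ \guard{\ol a\lor s}\land\guard{\ol b\lor s}\ & p & \ \guard{\ol o\lor t}\\
b,\ p & s' & \guard{b\lor s'} & \ p'\ & q\\
a,\ \guard{b\lor t}\ & s & \guard{a\lor s} & q & \ \guard{o\lor t}
\end{array}
\]
In each row, neither of the two literals depends on the switch used.
The third row is legitimate because $q$ is equivalent to $b\lor t\lor\ol s$, and so to $\guard{b\lor t}\lor\ol s$.
The results of the first and third rows depend on no switch other than $\var(t)$.
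\qed
\end{proof}

Hence every gate of a circuit over guarded literals can be given a guarded name.

\subsection{Cofactors}\label{sec:cofactors}

A split produces a cofactor if the same value is available in two ways that rely on different universals.

\begin{lemma}[Gluing]\label{lem:glue}
Let $a,a'$ be literals and $T,T'$ tests on $U,U'$ with
$U\cap\dep(a'\land T')=\emptyset$ and $U'\cap\dep(a\land T)=\emptyset$.
If $T\land T'\to(a\leftrightarrow a')$ is derived, we obtain a variable $w$ with
\[
T\to(w\leftrightarrow a),\qquad \dep(w)=\dep(a\land T)\cap\dep(a'\land T').
\]
In particular, $\dep(w)\cap U=\emptyset$.
\end{lemma}
\begin{proof}
Separate $a\land T$ from $\ol{a'}\land T'$.
This gives $T\land a\to w$ and $T'\land w\to a'$, and hence $T'\land T\land w\to a$.
Lemma~\ref{lem:elim} removes $T'$ from the last clause.
\qed
\end{proof}

\begin{lemma}[Transfer]\label{lem:transfer}
Let $a$ be guarded, let $\dep(w)\cap S=\emptyset$, and let $T$ be a test on a set disjoint from $\dep(w)\cup S$.
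If $T\to(w\leftrightarrow a)$ is derived, we obtain guards for $w$.
\end{lemma}
\begin{proof}
Separate $\guard{a\lor t}\land T$ from $\ol w\land\ol t$.
The new variable $z$ satisfies $z\to w\lor t$ and $\dep(z)\subseteq\dep(w)\cup\{\var(t)\}$.
We derive $T\land w\to z$ and $T\land t\to z$ and eliminate $T$ from both.
So $z$ serves as $\guard{w\lor t}$.
The same argument applies to $\ol w$ and $\ol a$.
\qed
\end{proof}

\begin{definition}
A guarded literal $a$ is \emph{ready} if, for all $u\in\univ\setminus S$ and $c\in\bool$, we have a guarded literal $a[u/c]$ such that $(u=c)\to(a[u/c]\leftrightarrow a)$ is derived and $\dep(a[u/c])\subseteq\dep(a)\setminus\{u\}$.
\end{definition}

For $u\notin\dep(a)$, the literal $a$ is its own cofactor.
Constants and universals outside $S$ are ready, and so are negations of ready literals.
The cofactors need not be ready themselves, so readiness involves only $O(|\univ|)$ literals.

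\begin{lemma}\label{lem:ready}
Let $a,b$ be ready and let $\alpha$ be a partial assignment of $\univ\setminus S$.
We obtain a ready literal $y$ with $\alpha\to(y\leftrightarrow a\lor b)$ and $\dep(y)\subseteq(\dep(a)\cup\dep(b))\setminus\dep(\alpha)$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:extension} gives a guarded name $o$ for $a\lor b$ and guarded names for all $a[u/c]\lor b[u/c]$.
These serve as $o[u/c]$, so $o$ is ready.

It remains to make a cofactor $v_1=v[u/c]$ of a ready literal $v$ ready, since we can then fix the variables of $\alpha$ in turn.
Let $u'\in\dep(v_1)$, so that $u'\ne u$, and let $v_2=v[u'/c']$.
Under $(u'=c')\land(u=c)$, both $v_1$ and $v_2$ are equivalent to $v$.
Moreover, $u'\notin\dep(v_2)$ and $u\notin\dep(v_1)$.
Lemma~\ref{lem:glue} therefore applies to $v_1$ with the test $(u'=c')$ and $v_2$ with the test $(u=c)$.
It yields $w$ with $(u'=c')\to(w\leftrightarrow v_1)$ and $\dep(w)\subseteq\dep(v_1)\setminus\{u'\}$.
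Lemma~\ref{lem:transfer} guards $w$, and we put $v_1[u'/c']=w$.
\qed
\end{proof}

\subsection{Function Applications}\label{sec:outputs}

We now make the outputs ready.
Fix $r$, write $y_j$ for $y_{j,r}$, and let $X_1'=X_1\setminus S$.
The letters $\beta,\gamma$ range over the eight assignments of $S$.

\smallparagraph{Freeing the Switches.}
The output $y_1$ depends on the switches, so we replace it by eight literals.
For $j\ge2$ and $i>3$, let $e_{j,i}$ be a guarded name for $x_{j,i}\leftrightarrow x_{1,i}$.
Put
\[
T_j=\bigwedge_{i>3}e_{j,i},\qquad T_j^\beta=T_j\land\bigwedge_{i\le3}\bigl(x_{j,i}=\beta(x_{1,i})\bigr).
\]
Then $T_j$ is a test on $X_1'$ and $T_j^\beta$ is a test on $X_j$.
The congruence clauses give $\beta\land T_j^\beta\to(y_1\leftrightarrow y_j)$.
We apply Lemma~\ref{lem:glue} to $y_1$ with the test $\beta$ and $y_2$ with the test $T_2^\beta$.
It yields $y_1^\beta$ with $\dep(y_1^\beta)\subseteq X_1'$ and
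\begin{equation}\label{eq:slice}
\beta\to(y_1^\beta\leftrightarrow y_1).
\end{equation}
Combining the two implications and reducing the switches, we get for all $j\ge2$
\begin{equation}\label{eq:congruence}
T_j^\beta\to(y_1^\beta\leftrightarrow y_j).
\end{equation}

\smallparagraph{Case Distinctions.}
A refutation may branch on a variable $h$ with $\dep(h)=\emptyset$.
Indeed, suppose that the current derivation can be completed both from the extra unit clause $h$ and from the extra unit clause $\ol h$.
We add $\ol h$ to every line of the first completion.
No dependency set changes, so all steps remain valid and we derive $\ol h$.
We then append the second completion.

The next lemma is the only place where we branch.
Its idea is that $f$ is either constant, or takes both values somewhere.
In the second case, the application $y_2$ can supply whichever value a guard needs.

\begin{lemma}\label{lem:cases}
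There is a case distinction with at most $97$ branches such that in each branch we obtain guards for all eight literals $y_1^\beta$.
\end{lemma}
\begin{proof}
Let $l$ be $y_1^\beta$ or its negation, let $l'$ be the literal of $y_2$ with the same sign, and let $t$ be a switch literal.
By~\eqref{eq:congruence}, we can separate
\[
P=l'\land\bigwedge_{e\in T_2^\beta}\guard{e\lor t}\qquad\text{from}\qquad N=\ol l\land\ol t .
\]
The new variable $z$ satisfies $z\to l\lor t$ and $\dep(z)\subseteq X_1$.
Since $T_2^\beta\land l$ implies $P$, elimination gives $l\to z$.
Since $l'\land t$ also implies $P$, we can separate $l'$ from $t\land\ol z$.
This yields $h$ with
\[
l'\to h,\qquad h\land t\to z,\qquad\dep(h)\subseteq X_2\cap X_1=\emptyset .
\]
We branch on $h$.
If $h$ holds, then $z$ serves as $\guard{l\lor t}$, and we continue with the next of the $8\cdot2\cdot6=96$ choices of $l$ and $t$.
If $\ol h$ holds, we derive the unit clause $\ol{l'}$.
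By~\eqref{eq:congruence} and elimination, every $y_1^\gamma$ is then equivalent to a constant.
It is guarded by $\top$ and the switch literals, and the branch is finished.
\qed
\end{proof}

\begin{lemma}\label{lem:outputs}
Once all $y_1^\beta$ are guarded, we obtain that all $y_1^\beta$ and all $y_j$ with $j\ge2$ are ready.
\end{lemma}
\begin{proof}
Let $M_j$ be a guarded name for the multiplexer that selects one of the $y_1^\beta$ according to $x_{j,1},x_{j,2},x_{j,3}$.
From~\eqref{eq:congruence} we derive $T_j\to(y_j\leftrightarrow M_j)$, and Lemma~\ref{lem:transfer} guards $y_j$.

For each literal $y$ in question, we now have $T\to(y\leftrightarrow M)$ for a test $T$ on a set $U$ disjoint from $\dep(y)$.
Namely, $(T,U,M)$ is $(T_2^\beta,X_2,y_2)$ for $y_1^\beta$, and $(T_j,X_1',M_j)$ for $y_j$.
Let $u\in\dep(y)$ and $c\in\bool$.
The circuits named by $M$ and by the literals of $T$ depend on $u$ only through the input $u$ itself.
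Replace this input by $c$ and name the resulting circuits, writing a comparison with $c$ as a universal literal.
We get a literal $M'$ and a test $T'$ on $U$, both independent of $u$, with $(u=c)\land T'\to(y\leftrightarrow M')$.
Lemma~\ref{lem:glue} yields $y[u/c]$, and Lemma~\ref{lem:transfer} with the test $(u=c)$ guards it.
\qed
\end{proof}

\subsection{Correctness}\label{sec:correctness}

\begin{proof}[of Theorem~\ref{thm:main}]
We carry out Section~\ref{sec:outputs} for $r=1,\dots,n$ in turn.
This creates at most $97^n$ branches, and we translate $\pi$ in each of them.
To every variable $v$ of $\Phi$ or $\pi$ and every $\beta$ we assign a ready literal $v^\beta$ such that
\begin{enumerate}
\item[(a)] $\dep(v^\beta)\subseteq\dep(v)\setminus S$, and
\item[(b)] $v^\beta$ and $v^\gamma$ are the same literal whenever $\beta$ and $\gamma$ agree on $\dep(v)\cap S$.
\end{enumerate}
For each line $C$ of $\pi$, we derive the eight clauses $C^\beta$ that result from these substitutions.

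\emph{Matrix.}
For a switch $s$, let $s^\beta=\beta(s)$.
The other universals and the outputs $y_{j,r}$ with $j\ge2$ are mapped to themselves, and $y_{1,r}^\beta$ has been constructed above.
For a gate $g$, we build $g^\beta$ from the images of its inputs by a constant number of applications of Lemma~\ref{lem:ready} with empty $\alpha$.
Properties (a) and (b) hold.
By~\eqref{eq:slice} and induction over the circuit, we derive $\beta\to(v\leftrightarrow v^\beta)$ for all variables of $\Phi$.
A matrix clause $C$ thus yields $\beta\to C^\beta$, and by (a) the switches can be reduced.

\emph{Resolution.}
Resolution steps, weakening steps, and trivial clauses survive substitution.
If the pivot becomes a constant, the step becomes a weakening.

\emph{Reduction.}
Let $C$ be derived from $C\lor l$.
If $\var(l)\notin S$, the same reduction applies to $C^\beta\lor l$ by (a).
Otherwise, let $\gamma$ falsify $l$ and agree with $\beta$ on the other switches.
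Then $C^\beta=C^\gamma=(C\lor l)^\gamma$ by (b), and this clause has already been derived.

\emph{Independent extension.}
Let $y$ be introduced by $\alpha\to(y\leftrightarrow a\lor b)$.
Write $\alpha=\alpha_S\land\alpha'$, where $\alpha_S$ is the part over $S$.
Given $\beta$, let $\gamma$ agree with $\alpha_S$ on $\dep(\alpha_S)$, agree with $\beta$ on $\dep(y)\cap S$, and be $0$ elsewhere.
Let $y^\beta$ be the result of Lemma~\ref{lem:ready} for $a^\gamma$, $b^\gamma$, and $\alpha'$, constructed once for each $\gamma$.
This ensures (a) and (b).
If $\beta$ contradicts $\alpha_S$, the images of the extension clauses are trivial.
Otherwise, $\beta$ and $\gamma$ agree on all switches in $\dep(a)\cup\dep(b)$.
Then $a^\beta=a^\gamma$ and $b^\beta=b^\gamma$, so the images are the clauses provided by the lemma.

Each line costs polynomially many steps, and the image of the empty clause is empty.
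We join the branches and apply Lemma~\ref{lem:clean}.
\qed
\end{proof}

\begin{corollary}\label{cor:equivalence}
On synthesis formulas $\Phi$ with $O(\log|\Phi|)$ outputs, Fork Resolution, Strong Fork Resolution, and $\IE$ p-simulate each other, and they p-simulate IR-calc.
\end{corollary}
\begin{proof}
Chew and Peitl show that independent extension p-simulates Fork Resolution and the DQBF version of IR-calc, in both cases without new universals~\cite{CP25}.
Their argument also covers Strong Fork Resolution, as we spell out in Appendix~\ref{app:routine}.
Theorem~\ref{thm:main} closes the cycle.
\qed
\end{proof}

\subsection{General DQBF}\label{sec:general}

If we may choose the encoding, we need neither the special form of the formula, nor universal pivots, nor improper splits.

\begin{theorem}\label{thm:general}
There is a polynomial-time map that takes any DQBF $\Phi$ to a multi-linear DQBF $\Phi^*$ with the same truth value and the following property.
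Every $\IE$ refutation of $\Phi$ can be translated in polynomial time into a Fork Resolution refutation of $\Phi^*$ in which all pivots are existential, all splits are proper, and no clause is trivial.
\end{theorem}
\begin{proof}
Let $\Phi$ have universals $u_1,\dots,u_\ell$ and existentials $z_1,\dots,z_d$, where we may assume $d\ge1$.
We first store all Skolem functions in one predicate.
Let $m=\ell+d+2$, $n=1$, and $k=d+1$, and identify $u_i$ with $x_{1,i}$.
Let $\tau_j$ be the $m$-tuple that has $u_i$ in position $i$ for each $u_i\in\dep(z_j)$, has $1$ in position $\ell+j$, and has $0$ elsewhere.
The synthesis formula $\Phi_1$ has a gate $g$ for $\bigwedge_j(x_{j+1}=\tau_j)$, computed as a conjunction of bit comparisons.
For each clause $C$ of $\Phi$, it has the clause $\ol g\lor C$ with every $z_j$ replaced by $y_{j+1}$.
It is true if, and only if, there is a predicate $f$ such that the $f(\tau_j)$ are Skolem functions for $\Phi$.
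The $\tau_j$ are injective in $\dep(z_j)$ and have disjoint ranges, so $\Phi_1$ and $\Phi$ have the same truth value.

In $\IE$, cofactors $v[x/c]$ are available by a single extension step.
Starting from $v=y_{j+1}$, we replace $v$ for $i=1,\dots,m$ by a name for ``if $\tau_{j,i}$ then $v[x_{j+1,i}/1]$ else $v[x_{j+1,i}/0]$''.
The final literal $z_j'$ has $\dep(z_j')\subseteq\dep(z_j)$.
It satisfies $T\to(z_j'\leftrightarrow y_{j+1})$, where $T$ is the test on $X_2\cup\dots\cup X_k$ that expresses $g$.
Eliminating $T$ gives the clauses of $\Phi$ with $z_j'$ in place of $z_j$.
Smaller dependency sets invalidate no step, so we can replay the refutation of $\Phi$.
Theorem~\ref{thm:main} and Lemma~\ref{lem:clean} now give a Fork Resolution refutation $\pi_1$ of $\Phi_1$ without trivial clauses.

To build $\Phi^*$, we add for each universal $u$ of $\Phi_1$ an existential $\hat u$ with dependency set $\{u\}$ and the clauses of $\hat u\leftrightarrow u$.
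Let $\hat C$ be $C$ with each $u$ replaced by $\hat u$.
We also add universals $w,w'$ and existentials $q,q',h$ with dependency sets $\{w\},\{w'\},\emptyset$.
The old dependency sets stay as they are.
We replace each clause $C$ of $\Phi_1$ by $\hat C\lor q\lor q'$ and add
\[
(\ol q)\,(\ol{q'})\,(\ol q\lor h)\,(\ol{q'}\lor h)\,(\ol h\lor q\lor q').
\]
The result is multi-linear and has the same truth value.

We derive $\hat C\lor q\lor q'$ for each line $C$ of $\pi_1$.
Resolution steps now have existential pivots.
To reduce a literal $l$, we first exchange $\hat l$ for $l$ by resolution.
A split into $C_1$ and $C_2$ becomes a split into $\hat C_1\lor q$ and $\hat C_2\lor q'$.
It is proper and gives the new variable the same dependency set as before.
Two resolution steps through $h$ restore $q\lor q'$ in each conclusion.
At the end, we resolve with $\ol q$ and $\ol{q'}$.
\qed
\end{proof}

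A refutation in the full system IndExtQURes may use additional universals.
Theorem~\ref{thm:general} applies to it once we add that many unused universals to $\Phi$.
The encoding then depends on a bound for this number, but on nothing else about the refutation.

\section{Separations}\label{sec:separations}

We compare Fork Resolution with expansion and with its restriction to proper splits.
A refutation in $\ExpRes$~\cite{JM15} is a resolution refutation of the \emph{expansion}.
This CNF contains, for every assignment $\xi$ of $\univ$, the matrix under $\xi$ with each existential $y$ replaced by a copy indexed by $\xi|_{\dep(y)}$.
IR-calc~\cite{BCSS16} also allows partial assignments as indices and instantiates them during the proof.
Every false DQBF has a refutation of at most doubly exponential size in either system.

Our query asks for a predicate $f\colon\bool^m\to\bool$ with
\begin{equation}\label{eq:tseitin}
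f(0v)\oplus f(1v)\oplus f(v0)\oplus f(v1)=[v=0^{m-1}]\qquad\text{for all }v\in\bool^{m-1}.
\end{equation}
There is none, because each value of $f$ occurs twice in the sum of all equations.
Let $\Phi_m$ be the following synthesis formula with $k=4$ and $n=1$.
It has equality gates and congruence clauses for all six pairs of blocks.
With $v=(x_{1,2},\dots,x_{1,m})$, it has a gate $g$ for $(x_1,x_2,x_3,x_4)=(0v,1v,v0,v1)$ and a gate $o$ for $v=0^{m-1}$, both computed as conjunctions of bit comparisons.
Its remaining clauses express $g\to(y_1\oplus y_2\oplus y_3\oplus y_4=o)$.
Thus $\Phi_m$ has $O(m)$ variables and clauses.

\begin{theorem}\label{thm:separation}
The formulas $\Phi_m$ have the following properties.
\begin{enumerate}
\item They have Fork Resolution refutations of size $m^{O(1)}$.
\item Every Fork Resolution refutation in which all splits are proper has $\Omega(2^m/m)$ lines.
\item Every refutation in $\ExpRes$ or IR-calc has size $2^{\Omega(2^m/m^2)}$.
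\end{enumerate}
\end{theorem}
\begin{proof}
The lower bounds are proved in Appendix~\ref{app:lower}.
For the upper bound, Theorem~\ref{thm:main} lets us work in $\IE$, where we sum the equations one bit at a time.
Write $a_i=x_{1,i}$ and $b_i=x_{3,i}$, and let $\Sigma_uF$ name $F[u/0]\oplus F[u/1]$.
For $c\in\bool$, define
\begin{align*}
F_0&=y_1,& G_0&=y_3,& H_0^c&=y_3[b_m/c],\\
F_i&=\Sigma_{a_i}F_{i-1},& G_i&=\Sigma_{b_i}G_{i-1},& H_i^c&=\Sigma_{b_i}H^c_{i-1}.
\end{align*}
Let $Z_m=\top$ and let $Z_{i-1}$ name $\ol{a_i}\land Z_i$, so that $Z_i\leftrightarrow\Sigma_{a_i}Z_{i-1}$ is derivable.
Writing equalities of tuples as cubes of named bit comparisons, we derive
\begin{align*}
(K_i)&& a_{i+1}\dots a_m=b_{i+1}\dots b_m&\ \to\ F_i=G_i &&(0\le i\le m),\\
(L_i)&& a_{i+2}\dots a_m=b_{i+1}\dots b_{m-1}&\ \to\ F_{i+1}\oplus H_i^0\oplus H_i^1=Z_{i+1}&&(0\le i<m),\\
(M_i)&& b_m=c&\ \to\ H_i^c=G_i&&(0\le i<m).
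\end{align*}
Here $K_0$ is congruence, and $M_0$ holds by definition.
For $L_0$, congruence and reduction of $a_1$ show that $x_2=1a_2\dots a_m$ implies $y_2=y_1[a_1/1]$.
In the same way, $x_4=b_1\dots b_{m-1}1$ implies $y_4=H_0^1$.
These two conditions, together with $a_1=b_m=0$, form a test on $X_2\cup X_4\cup\{a_1,b_m\}$.
Under this test, the premise of $L_0$ implies $g$, and the parity clauses give the conclusion of $L_0$.
We eliminate the test.

Each later statement follows from its predecessor by the same step.
Take the universals to be summed: $a_i,b_i$ for $K_i$, then $a_{i+1},b_i$ for $L_i$, and $b_i$ for $M_i$.
Assume that they have the value $c'$.
Drop the comparison between them, if there is one, and replace the literals that depend on them by cofactors.
Reduce the assumption, and add the two resulting equations for $c'=0,1$.

By $M_{m-1}$ and reduction, $H_{m-1}^c=G_{m-1}[b_m/c]$.
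So $L_{m-1}$ gives $F_m\oplus G_m=1$, which contradicts $K_m$.
\qed
\end{proof}

\smallparagraph{The Number of Outputs.}
The proof of Lemma~\ref{lem:cases} treats constant outputs separately.
The next result, proved in Appendix~\ref{app:interpolation}, indicates that many constant outputs are a real obstacle.
Let $A\land B$ be an unsatisfiable CNF.
An \emph{interpolant} is a circuit that takes an assignment of the variables shared by $A$ and $B$ and selects one of the two that is unsatisfiable under it.
Let $\Phi_{A,B}$ be the synthesis formula with $m=3$ and $k=2$ whose only clauses, besides those required by Definition~\ref{def:synthesis}, are $A\land B$ written over the outputs $y_{1,r}$.

\begin{proposition}\label{prop:interpolation}
Every Strong Fork Resolution refutation $\pi$ of $\Phi_{A,B}$ yields an interpolant of size $O(|\pi|)$.
\end{proposition}

An Extended Resolution refutation of $A\land B$ is an $\IE$ refutation of $\Phi_{A,B}$.
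If the overhead in Theorem~\ref{thm:main} were polynomial in $n$, even for Strong Fork Resolution, then all such refutations would yield interpolants of polynomial size.
Kraj\'i\v{c}ek and Pudl\'ak~\cite{KP98} showed that this fails if RSA is secure against circuits of polynomial size.

\section{Related Work}

Rabe~\cite{Rabe17} introduced Fork Resolution in response to the incompleteness of Q-resolution for DQBF~\cite{BCJ14}.
Scholl et al.~\cite{SJWG19} and Tentrup and Rabe~\cite{TR19} found that it is incomplete in general.
The latter offer two remedies, the multi-linear normal form and Strong Fork Resolution.
Theorem~\ref{thm:general} shows that a suitable multi-linear encoding preserves not only refutability but also short $\IE$ refutations.
Corollary~\ref{cor:equivalence} shows that the strong rule gives at most a polynomial gain on synthesis formulas with few outputs.
For QBF, B\"ohm and Beyersdorff~\cite{BB26} give a proof-theoretic analysis of the core procedure of clausal abstraction.

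The closest work is that of Chew and Peitl~\cite{CP25}.
Independent extension, its use for defining cofactors and quantified circuits, and the simulation of Fork Resolution by it are theirs.
They later showed that DQRAT with an additional dependency scheme is polynomially equivalent to IndExtQURes~\cite{CP26}.
That system has the addition of definitions built in, whereas the main task here is to obtain definitions at all.
We are not aware of an earlier simulation of an extension rule by Fork Resolution.

It is a known theme that weak systems can imitate Extended Resolution once the formula is supplied with helper variables, as in the work of Buss and Thapen~\cite{BT21} and the guarded extension variables of Yolcu and Heule~\cite{YH23}.
Our guards are a different device: they are produced within the proof, and Theorem~\ref{thm:main} leaves the formula unchanged.
Theorem~\ref{thm:general} is an effectively polynomial simulation in the sense of Pitassi and Santhanam~\cite{PS10}.
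Our lower bounds use Tseitin's parity formulas, the standard adversary for them, and the width method of Ben-Sasson and Wigderson~\cite{BW01}.
Proposition~\ref{prop:interpolation} extends Pudl\'ak's interpolation argument for resolution~\cite{Pudlak97} to splits.

\section{Conclusions}

On synthesis formulas with logarithmically many outputs, clause splitting has the full strength of independent extension over the given universals, and it can shorten expansion proofs doubly exponentially.
On the usual encoding, this strength requires improper splits, which a solver that only removes information forks never makes.
Our results concern the existence of short refutations.
How a solver should find the useful splits remains open.

\appendix

\section{Underlying Proof Systems}\label{app:routine}

\begin{proof}[of Lemma~\ref{lem:clean}]
We scan the relaxed refutation and build an ordinary derivation.
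Along the way, we define a substitution $\sigma$ that maps each split variable $y$ to a literal or constant with $\dep(\sigma y)\subseteq\dep(y)$.
The invariant is that, for each line $C$, the clause $\sigma C$ is trivial or contains a clause of the new derivation.
Axioms and weakening preserve it.

Let $C\lor D$ be derived from $C\lor v$ and $D\lor\ol v$, and assume that $\sigma(C\lor D)$ is nontrivial.
Suppose that $\sigma v$ is a constant, or that the image of a premise is trivial.
Then the image of one of the premises is contained in $\sigma(C\lor D)$, and we are done.
Otherwise, both images contain derived clauses.
One of these, or their resolvent, is contained in $\sigma(C\lor D)$.

Let $C$ be derived by reduction from $C\lor l$, with $\sigma C$ nontrivial.
Then $\var(l)\notin\dep(\sigma C)$, so $\sigma C\lor l$ is nontrivial and contains a derived clause.
We reduce $l$ from that clause if it is present.

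Let $C_1\lor C_2$ be split with the variable $y$.
If $\sigma C_1$ is trivial or contains a derived clause, put $\sigma y=\bot$.
Otherwise, if this holds for $\sigma C_2$, put $\sigma y=\top$.
Otherwise, if $l\in\sigma C_1$ and $\ol l\in\sigma C_2$ for some $l$, put $\sigma y=\ol l$.
This makes both conclusions trivial, and $\dep(l)\subseteq\dep(C_1)\cap\dep(C_2)$.
In the remaining case, $\sigma(C_1\lor C_2)$ contains a derived clause $K$.
We split it into $K\cap\sigma C_1$ and the rest, and let $\sigma y$ be the new variable.
\qed
\end{proof}

For completeness, we show that $\IE$ p-simulates a strong split, following the treatment of ordinary splits in~\cite{CP25}.
If $C_X$ is trivial, so are both conclusions.
Otherwise, name $C_2$, and let $z$ be the cofactor of this name under $\neg C_X$.
We derive $C_X\lor C_1\lor z$ and $C_X\lor C_2\lor\ol z$, or subclauses of them.
While there is some $u\in\dep(z)\setminus\dep(C_1)$, replace $z$ by a name for $z[u/0]\land z[u/1]$.
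The first clause persists because $u$ can be reduced from it once $z$ is replaced by a cofactor.
The second persists because the new literal implies the old one.
In the end, $\dep(z)\subseteq(\dep(C_1)\cap\dep(C_2))\setminus\dep(C_X)$.

\section{Lower Bounds}\label{app:lower}

The equations~\eqref{eq:tseitin} are the Tseitin constraints of the de Bruijn graph.
Its $\nu=2^{m-1}$ vertices are the words $v$, and each word of length $m$ is an edge that joins its prefix to its suffix.
Any two vertices $v,v'$ are connected by the walk whose edges are the $m-1$ factors of length $m$ of the word $vv'$.
Each edge lies on at most $(m-1)2^{m-2}$ of these walks.
If a set contains between $\nu/3$ and $2\nu/3$ vertices, at least $2\nu^2/9$ of the walks lead from it to its complement.
The number of edges leaving the set is therefore at least
\[
\frac{2\nu^2/9}{(m-1)2^{m-2}}\ \ge\ \frac{2^m}{5m}\ =:\ \lambda .
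\]

\subsection{Expansion}

\begin{proof}[of Theorem~\ref{thm:separation}.3]
All gates of $\Phi_m$ compute functions of the universals alone.
In the expansion, replace each copy of a gate by its value, and the copy of $y_j$ for the argument $w$ by a variable $f_w$.
Set the variables of the two loops to $0$.
Each clause becomes trivial or a clause of the Tseitin formula, which has width at most $4$ and at most $2^m$ variables.
A refutation in $\ExpRes$ thus gives a resolution refutation of the Tseitin formula that is no longer.

We use two results of~\cite{BW01}.
First, refuting a Tseitin formula on a connected graph requires width at least the least number of edges leaving a set with between one and two thirds of the vertices.
Parallel edges do not affect this bound.
Second, a CNF of width $w_0$ in $t$ variables that requires width $w$ requires size $2^{\Omega((w-w_0)^2/t)}$.
With $w\ge\lambda$, we get size $2^{\Omega(2^m/m^2)}$.

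An IR-calc refutation becomes a refutation in $\ExpRes$ when each line is instantiated with each of the $2^{4m}$ assignments of $\univ$.
The bound absorbs this factor.
\qed
\end{proof}

\subsection{Proper Splits}

\begin{proof}[of Theorem~\ref{thm:separation}.2]
We first recall how to assign edges on request, without violating an equation, as long as fewer than $\lambda$ edges are assigned.
The graph of unassigned edges has a component with more than $2\nu/3$ vertices, since otherwise some union of components would have between $\nu/3$ and $2\nu/3$ vertices.
For every other component, the sum of its equations involves only assigned edges, and we keep this sum satisfied.
If a requested edge disconnects a component, we choose its value to satisfy the sum for a part that is not the large one.
If neither part is large, this satisfies both sums.
A vertex whose edges are all assigned is a component, so its equation holds.

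Now consider a refutation with proper splits only.
Gates depend on all universals, so a clause that contains a gate is neither split nor reduced.
We scan the refutation and extend a partial function $\rho$ from $\bool^m$ to $\bool$ by the strategy above.
Let $W$ be the set of pairs $(w,c)\in\bool^m\times\bool$ such that $\rho(w)$ is undefined or equals $c$.
We call $w$ the \emph{address} of the pair.
Every address occurs in $W$.
A \emph{point} is an element of $W^4$.
Its $j$th component gives values to $x_j$ and $y_j$, and the gates are evaluated accordingly.

We interpret each split variable $z$ by a function of a single component $(w,c)$, say the $j$th.
The function reads only the bits of $w$ that belong to $\dep(z)$, and it reads $c$ only if $X_j\subseteq\dep(z)$.
Universals and outputs already have this form.
A gate-free clause $C$ is thus a disjunction of four parts $C^1,\dots,C^4$.
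It is true at all points if, and only if, some part is true on all of $W$.
We maintain the following invariant, which is preserved when $W$ shrinks:
\begin{quote}
Every gate-free line so far is true at all points.
Every other line so far is true at all points that satisfy the matrix.
\end{quote}

\emph{Reduction.}
Let $C$ be derived from $C\lor l$, whose $j$th part is true on $W$.
If $\var(l)\notin X_j$, this part is $C^j$.
Otherwise, $C^j$ reads neither $\var(l)$ nor $c$.
Since every address occurs in $W$, the part $C^j$ is true on $W$.

\emph{Split.}
Let $C_1^j\lor C_2^j$ be true on $W$, and let $z$ be the new variable.
If $X_j\subseteq\dep(z)$, interpret $z$ as $\neg C_1^j$.
Otherwise, we may assume by symmetry that $X_j\not\subseteq\dep(C_1)$, so that $C_1^j$ does not read $c$.
Let $z$ be true at $w$ exactly if $C_1^j$ is false at some $w'$ that agrees with $w$ on $\dep(z)$.
Then $C_1^j\lor z$ is true on $W$.
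Suppose that $C_2^j\lor\ol z$ is false at $(w,c)\in W$, with witness $w'$.
Let $w''$ agree with $w'$ on $\dep(C_1)$ and with $w$ elsewhere.
Then $w''$ agrees with $w$ on $\dep(C_2)$, so either $w''=w$ or $C_2^j$ does not read $c$.
In both cases, $C_1^j\lor C_2^j$ is false at an element of $W$ with address $w''$, a contradiction.

\emph{Axioms and resolvents.}
The new clause $C$ is true at all points that satisfy the matrix.
If it is gate-free, let $R_j\subseteq W$ be the set on which $C^j$ is false.
Call $j$ \emph{small} if at most four addresses occur in $R_j$.
We extend $\rho$ to all addresses of all $R_j$ with small $j$, which assigns at most $16$ edges.
We claim that one of these sets is disjoint from the new $W$.
This restores the invariant.

Suppose not.
For each small $j$, choose an element of $R_j$ that agrees with $\rho$.
For the other indices in turn, choose an element of $R_j$ whose address has not been chosen yet.
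For the last of them, also make $g$ false.
This excludes at most one further address, so five addresses suffice.
The resulting tuple is a point for the old $W$, and it falsifies $C$.
It satisfies the congruence clauses, because equal addresses occur only at small indices.
It satisfies the parity clauses, because either $g$ is false or all four values are given by $\rho$.
So it satisfies the matrix, a contradiction.

The empty clause violates the invariant.
Hence the refutation has at least $\lambda/16$ lines.
\qed
\end{proof}

\section{Interpolation}\label{app:interpolation}

\begin{proof}[of Proposition~\ref{prop:interpolation}]
We regard both $y_{1,r}$ and $y_{2,r}$ as the $r$th variable of $A\land B$.
Fix an assignment $p$ of the shared variables.
We color the other variables of $A\land B$ with $A$ or $B$, according to where they occur, and color all universals and gates with $A$.
Lines and split variables are colored as follows.
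\begin{itemize}
\item Clauses of $B$, and congruence clauses for variables of color $B$, get color $B$.
All other matrix clauses get color $A$.
\item The conclusions of a reduction or a split, and the variable of a split, get the color of the premise.
\item If the pivot of a resolution step is shared, the resolvent gets the color of the premise whose pivot literal is false under $p$.
Otherwise, it gets the color of the pivot if both premises have that color, and the opposite color if not.
\end{itemize}
A circuit of size $O(|\pi|)$ computes all colors from $p$.
We show that the color of the empty clause is an interpolant.

Let $\chi\in\{A,B\}$ be satisfiable under $p$.
For a clause $C$, let $C^\chi$ consist of its literals that are shared or have color $\chi$.
We interpret each variable of color $\chi$ by a function of the universals of color $\chi$ in its dependency set, such that $C^\chi$ is valid for every line $C$ of color $\chi$.
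Outputs are interpreted by the constants of a satisfying assignment, and gates by the functions they compute.
This settles the matrix clauses.
A reduction either leaves $C^\chi$ unchanged or removes a universal on which the rest of it does not depend.
A resolvent of color $\chi$ either has a pivot and two premises of color $\chi$, or has a premise of color $\chi$ in which the pivot literal is false or does not count.

Consider a strong split of a line $C_1\lor C_2$ of color $\chi$, with variable $y$ and added clause $C_X$.
Let $y$ be true at an assignment $\xi$ exactly if some $\xi'$ that agrees with $\xi$ on $\dep(y)$ falsifies $C_X^\chi\lor C_1^\chi$.
Then $C_X^\chi\lor C_1^\chi\lor y$ is valid.
Suppose that $C_X^\chi\lor C_2^\chi\lor\ol y$ is false at $\xi$, with witness $\xi'$.
The two assignments agree on $\dep(y)$ and on $\dep(C_X^\chi)$, and so on all universals of color $\chi$ in $\dep(C_1)\cap\dep(C_2)$.
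Following $\xi'$ on $\dep(C_1)$ and $\xi$ elsewhere falsifies $C_1^\chi\lor C_2^\chi$, a contradiction.

The empty clause is not valid, so its color is not $\chi$.
\qed
\end{proof}

\end{document}
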